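# The Oracle Gap of Rectangular Rotational Invariant Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rectangular rotational invariant estimator is derived from an *oracle* that sees the signal, and its optimality rests on the premise that the oracle gains nothing over the posterior mean. We determine how much it can gain. For independent, real, rotationally invariant $N\times M$ signal and noise matrices with known singular values and $N\le M$, the gain in squared Frobenius error is at most a universal constant times the energy in the $\lceil\sqrt N\rceil$ largest singular values of the two matrices. For large $N$, we construct spectra attaining this order under every envelope whose first two entries are equal. Under a bound on the $p$-th spectral moments, $2\le p\le\infty$, the worst gap in normalized mean squared error therefore has exact order $N^{1/p-1/2}$. We also construct priors, with random singular values, that have a gap of order at least $N^{-1/2}$ and any prescribed compactly supported limiting spectra. The lower bounds apply to all estimators. The estimator that matches the first of them uses both spectra.

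## I. Introduction

A standard way to denoise a matrix is to keep its singular vectors and adjust its singular values. Consider the observation
$$Y=S+Z\in\mathbb R^{N\times M},\qquad N\le M,$$
where the signal $S$ and the noise $Z$ are independent and *rotationally invariant*: their laws are unchanged by orthogonal multiplication on either side. The signal-to-noise ratio is absorbed into $S$. Write $Y=\sum_i\gamma_iu_iv_i^T$. A rotational invariant estimator (RIE) has the form $\sum_i\hat\xi_iu_iv_i^T$. The best coefficients are the *oracle* values $\xi_i=u_i^TSv_i$.

Pourkamali and Macris [1], extending the symmetric theory of [3], assume that $\xi_i$ may be replaced by its mean. They compute this mean by the replica method for general invariant noise, and deduce a formula for the minimum mean squared error (MMSE). The Gaussian case of their estimator appears in [4]. The longer version [2] proves the underlying trace relation for Gaussian noise and leaves general noise as a conjecture. It also identifies the error of the oracle with the MMSE. However, the oracle is not a function of $Y$, so only one inequality is automatic. The difference is a floor that no refinement of the algorithm can go below.

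For Gaussian signal and noise this difference has order $1/N$. Fluctuation bounds of the corresponding size for eigenvector overlaps are known for Wigner matrices [5] and in the bulk of deformed Wigner matrices [6]. For sums of invariant symmetric matrices, finite-size subordination and local laws are proved in [7], [8], with regularity assumptions for the local results. We know of no published finite-$N$ bound on the oracle's advantage for general invariant noise.

Here we find the worst case, up to universal constants, when the spectra of $S$ and $Z$ are known. It is governed by their top $\sqrt N$ singular values, and for bounded spectra it has order $N^{-1/2}$. Structured noise can contain about $\sqrt N$ components that look like signal components and do not mix with them. The upper bound says that larger families must mix. It requires no density, regularity or limiting distribution.

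*Organization:* Section II states the results. Section III derives the upper bound from two resolvent inequalities, which are proved in the appendices. Section IV contains the constructions.

*Notation:* $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ are the operator, Frobenius and nuclear norms. The constants $C,c_0,N_0$, and those in $O(\cdot)$, are universal; in particular they do not depend on $M$. We put $r=\lceil\sqrt N\rceil$. The dilations $\left[\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right]$ of $X=S,Z,Y$ are denoted by $A,B,H$. The vectors $w_i^\pm=(u_i,\pm v_i)/\sqrt2$ are eigenvectors of $H$ with eigenvalues $\pm\gamma_i$.

## II. Main Results

### A. The Oracle Gap

Fix a measurable choice of SVD of $Y$, and let ${\rm MSE}(\hat S)=\frac1N\mathbb E\|S-\hat S\|_F^2$. Write ${\rm MSE}_{\rm or}$ for the error of $\sum_i\xi_iu_iv_i^T$. Any other coefficients $\hat\xi_i$ add $\frac1N\mathbb E\sum_i(\xi_i-\hat\xi_i)^2$ to this error.

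The posterior mean has an equivariant version [1]. That version is fixed by the simultaneous reflection of $u_i$ and $v_i$, and by the reflection of any right direction orthogonal to all the $v_i$. It is therefore an RIE, and
$$\Delta:={\rm MMSE}-{\rm MSE}_{\rm or}=\frac1N\,\mathbb E\sum_i{\rm Var}(\xi_i\mid Y).\tag{1}$$
We write $\Delta(\sigma,\tau)$ when $S$ and $Z$ have Haar singular vectors and deterministic singular values $\sigma_1\ge\dots\ge\sigma_N$ and $\tau_1\ge\dots\ge\tau_N$.

### B. Lower Bounds

**Theorem 1 (Known spectra).** *Let $M\ge N\ge N_0$ and $t_1=t_2\ge t_3\ge\dots\ge t_N\ge0$. There is a spectrum $\sigma$, with $\sigma_i\le t_i$ for all $i$, such that*
$$\Delta(\sigma,\sigma)\ge\frac{c_0}N\sum_{i\le r}t_i^2 .$$

The next result shows that the obstruction occurs for all compactly supported limiting distributions, up to a change of scale.

**Theorem 2 (Arbitrary limiting spectra).** *Let $M\ge N\ge N_0$, and let $S_0,Z_0$ be independent and rotationally invariant, with operator norms at most $1$. One can add to each an independent invariant matrix, which is a sum of at most $\sqrt N$ rank-one terms of norm at most $31$, so that $\Delta\ge c_0N^{-1/2}$.*

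The additions have rank $o(N)$, so they leave limiting singular value distributions unchanged. For example, the noise may have a Marchenko–Pastur limit.

### C. A Matching RIE

Put $\zeta_i=u_i^TZv_i=\gamma_i-\xi_i$, and
$$g(z)=\sum_i\frac z{z^2-\gamma_i^2},\qquad m(z)=\sum_i\frac{\gamma_i\zeta_i}{z^2-\gamma_i^2}.$$
Given $(\sigma,\tau)\ne0$, let $K^2=\frac1r\sum_{i\le r}(\sigma_i^2+\tau_i^2)$ and $\eta=K/\sqrt N$. Define the odd function
$$\bar c(x)=\frac{\mathbb E\,{\rm Im}\,m(x+\mathsf i\eta)}{\mathbb E\,{\rm Im}\,g(x+\mathsf i\eta)}\,\mathbf 1_{\{|x|\le3K\}}$$
and the shrinker
$$f(\gamma)=\Big[\gamma-\frac1\pi\int\frac{\eta\,\bar c(x)}{(x-\gamma)^2+\eta^2}\,dx\Big]\mathbf 1_{\{\gamma\le2K\}}.\tag{2}$$
The estimator of [1] also has the form $\gamma-{\rm Im}\,m/{\rm Im}\,g$, with $m/N$ replaced by its replica prediction, a rectangular R-transform. Thus (2) is a finite-size version of it.

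**Theorem 3 (Upper bound).** *For all $N\le M$ and all deterministic spectra $\sigma,\tau$,*
$$\Delta(\sigma,\tau)\le\frac1N\,\mathbb E\sum_i\big(\xi_i-f(\gamma_i)\big)^2\le\frac CN\sum_{i\le r}(\sigma_i^2+\tau_i^2).$$

**Corollary (Exact rates).** *Let $M\ge N\ge N_0$ and $2\le p\le\infty$. The supremum of $\Delta(\sigma,\tau)$ over $\|\sigma\|_{\ell^p},\|\tau\|_{\ell^p}\le N^{1/p}$ lies between $c_0N^{1/p-1/2}$ and $CN^{1/p-1/2}$.*

*Proof.* Hölder's inequality gives $\sum_{i\le r}\sigma_i^2\le r^{1-2/p}N^{2/p}$. For the lower bound, take $t_i=(N/r)^{1/p}\mathbf 1_{\{i\le r\}}$. $\square$

Bounded empirical second moments are therefore not enough for the oracle to be asymptotically attainable. For deterministic spectra, uniform integrability of the squared singular values is enough, by Theorem 3. Note that $f$ depends on $\sigma$. We prove no upper bound for the prior-free algorithm of [1], although both lower bounds apply to it.

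## III. Analysis of the RIE

### A. Relation Between the Noise and the Resolvent

Let $\mathcal A\subset\mathbb R^{N+M}$ be spanned by the vectors $(x,0)$ and $(0,y)$, where $x,y$ range over the first $r$ left and right singular vectors of $S$. Define $\mathcal B$ from $Z$ in the same way.

**Lemma 1.** *On an event $\mathcal E$ of probability at least $1-Ce^{-N/64}$, we have $\max(\|a\|,\|b\|)\le2\|a+b\|$ for all $a\in\mathcal A$, $b\in\mathcal B$.*

*Proof.* Two independent uniform unit vectors in dimension at least $N$ have inner product larger than $1/4$ in modulus with probability at most $2e^{-N/32}$. Take $1/4$-nets of size at most $9^r$ in the four singular subspaces. Outside probability $4\cdot9^{2r}e^{-N/32}$, we get $|a^Tb|\le\frac12\|a\|\|b\|$ for all $a,b$. This implies the claim. $\square$

For the rest of this section and in the appendices, rescale so that $K=1$ and $\eta=N^{-1/2}$. Then $\sigma_r,\tau_r\le1$, $\|Z\|\le\sqrt r$ and $\|S\|_F^2,\|Z\|_F^2\le N$. Moreover, at most $2r$ of the $\gamma_i$ exceed $2$. We condition on $S$, which by invariance does not change $\bar c$. Splitting off the top $r$ components of $S$ and $Z$, Lemma 1 gives
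$$\|B\psi\|\le2\|H\psi\|+5\|\psi\|\quad\text{for all }\psi,\text{ on }\mathcal E.\tag{3}$$

Let $z=x+\mathsf i\eta$ with $|x|\le4$. Put $G=(z-H)^{-1}$, $P=[I_N\ 0]$, $J=P^TP$, and
$$R_i=\frac1{z^2-\gamma_i^2},\qquad s_i=(|z|^2+\gamma_i^2)|R_i|^2=\tfrac12|z-\gamma_i|^{-2}+\tfrac12|z+\gamma_i|^{-2},$$
$$s=\sum_is_i=\|PG\|_F^2=-\frac{{\rm Im}\,g}{\eta},\qquad c=\frac{{\rm Im}\,m}{{\rm Im}\,g}.$$
We have $|c|s\le\sum_i|\zeta_i|s_i$, so $|\bar c|\le\sqrt r$. Hence Theorem 3 is trivial for $N<25$, and we assume $N\ge25$.

At least half of the $\gamma_i$ are now at most $2$, so $s\ge N/74$. Separating $\gamma_i\le5$ from $\gamma_i>5$ gives $\sum_i(1+\gamma_i^2)s_i\le Cs$. Applying (3) to $w_i^+$, we obtain
$$\sum_i\big(\|Zv_i\|^2+\|Z^Tu_i\|^2\big)s_i\le Cs.$$
This sum dominates both $\|BGJ\|_F^2$ and $\|BJG\|_F^2$. Consequently, on $\mathcal E$,
$$|c|\le C,\qquad\|BG\|\le C\sqrt N,\qquad\|BGJ\|_F+\|BJG\|_F\le C\sqrt s.\tag{4}$$
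Off $\mathcal E$, these bounds hold with $C\sqrt r$ in place of $C$. Every error term below is thus bounded by a fixed power of $N$, and $\mathcal E^c$ contributes $O(1)$ to its expectation. We therefore state pointwise estimates on $\mathcal E$ only. In particular, $|\bar c|\le C$.

### B. Resolvent Inequalities

With $\zeta_{ij}=u_i^TZv_j$, define
$$q(t)=\sum_i\big(|\gamma_i\zeta_i-tz|^2+\eta^2\zeta_i^2\big)|R_i|^2,\qquad h(z)=\sum_{i\ne j}\gamma_i\gamma_j\zeta_{ij}\zeta_{ji}R_iR_j .$$
The sum $q(c)$ measures how far the $\zeta_i$ with $\gamma_i$ near $|x|$ are from their local mean.

**Proposition 1.** *For $|x|\le4$, $\ \mathbb E[q(c)+2\,{\rm Re}\,h(z)]\le CN$.*

*Proof.* Appendix A.

**Proposition 2.** *For $|x|\le3$, $\ \mathbb E[(c-\bar c(x))^2s]\le CN$.*

*Proof.* Appendix B.

Bounding diagonal overlaps through products of resolvents is the strategy of [5]. Here the required estimate comes from the classical Bochner–Yano formula for the $L^2$ norm of a divergence [9]. We choose the vector field so that the one uncontrolled term, $h$, is holomorphic and can be integrated out.

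### C. Proof of Theorem 3

Fix a smooth $w\ge0$, supported in $[-4,4]$ and equal to $1$ on $[-3,3]$. Let $I(y)=\int w(x)h(x+\mathsf iy)\,dx$. The function $h$ is holomorphic in the upper half-plane, and $|h(x+\mathsf iy)|\le\|Z\|_F^2/y^2$. Moving derivatives onto $w$ gives $|I^{(j)}(y)|\le CN/y^2$ for $j\le3$. Taylor's formula at $y=1$ yields
$$|I(\eta)|\le CN+CN\int_\eta^1\frac{(y-\eta)^2}{y^2}\,dy\le CN.$$
Proposition 1 therefore gives $\int_{-3}^3\mathbb E\,q(c)\,dx\le CN$. Since $q(\bar c)\le2q(c)+2(c-\bar c)^2s$, Proposition 2 gives the same bound for $q(\bar c)$. If $\gamma_i\le2$, the $i$-th term of $q(0)$ has integral at most $C\zeta_i^2$ over $|x|>3$. Hence
$$\mathbb E\sum_{\gamma_i\le2}\int_{\mathbb R}\big(|\gamma_i\zeta_i-\bar c(x)z|^2+\eta^2\zeta_i^2\big)|R_i|^2\,dx\le CN.\tag{5}$$

Each integral is a nonnegative quadratic polynomial in $\zeta_i$. Its leading coefficient is $(\gamma_i^2+\eta^2)\int|R_i|^2dx=\pi/(2\eta)$. Its minimizer is
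$$\frac{2\eta\gamma_i}\pi\int x\,\bar c(x)|R_i|^2dx=\frac\eta{2\pi}\int\bar c(x)\Big(\frac1{|z-\gamma_i|^2}-\frac1{|z+\gamma_i|^2}\Big)dx=\gamma_i-f(\gamma_i),$$
because $\bar c$ is odd. So (5) implies $\mathbb E\sum_{\gamma_i\le2}(\xi_i-f(\gamma_i))^2\le C\sqrt N$.

There are at most $2r$ other indices. For them $f(\gamma_i)=0$, and $\sum\xi_i^2\le\sum\|Sv_i\|^2\le\sum_{j\le2r}\sigma_j^2\le2r$. The total is $O(r)$, as claimed. $\square$

## IV. Construction of Hard Instances

In this section $\eta=N^{-1/2}$ and $n=\lfloor\delta\sqrt N\rfloor$, where $\delta$ is a small constant chosen last. Independent directions have overlaps of order $\eta$, so $n$ components spread over a unit interval should interact weakly. This is the mechanism behind the localized phase of the Rosenzweig–Porter model [10]. We make it rigorous using finite-rank eigenvector equations, as in [11].

### A. Decoupling a Group of Components

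**Lemma 2.** *Let $\psi_1,\dots,\psi_d$ be orthonormal, let $\lambda_1,\dots,\lambda_d$ be real, and let $E$ have at most $8$ columns. Put*
$$G_o(\lambda)=\sum_l\frac{\psi_l\psi_l^T}{\lambda-\lambda_l},\qquad\mu=\sum_l\|E^T\psi_l\|^2.$$
*Let $0<\epsilon<1$. For every $b$ outside a set of measure at most $C(d\eta+\mu/\eta)/\epsilon$, every $\lambda$ with $|\lambda-b|\le\eta/\epsilon$ differs from all $\lambda_l$ and satisfies*
$$\|G_o(\lambda)E\|\le2\epsilon,\qquad\|E^TG_o(\lambda)E\|\le5\epsilon\eta.$$

*Proof.* Discard the points within $2\eta/\epsilon$ of some $\lambda_l$. On the remaining set, $\int\|G_o(b)E\|_F^2\,db\le\mu\epsilon/\eta$. After discarding further measure $\mu/(\epsilon\eta)$, we have $\|G_o(b)E\|_F\le\epsilon$.

Boole's identity [12] states that, for positive weights $\alpha_l$ and $t>0$, the set $\{b:|\sum_l\alpha_l/(b-\lambda_l)|>t\}$ has measure $2\sum_l\alpha_l/t$. Apply it to the positive and negative weights in each entry of $E^TG_o(b)E$. Outside measure $C\mu/(\epsilon\eta)$, this matrix has norm at most $\epsilon\eta$.

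Finally, $|\lambda-\lambda_l|\ge|b-\lambda_l|/2$ in the stated window. There $\|G_o(\lambda)E\|_F\le2\epsilon$, and so the derivative of $E^TG_o(\lambda)E$ has norm at most $4\epsilon^2$. $\square$

### B. Proof of Theorem 1

Draw $b_1,\dots,b_n$ independently and uniformly from $[1,2]$. Give both $S$ and $Z$ the singular values
$$\tfrac13t_{2k}\,b_k,\qquad\tfrac13t_{2k}\,(b_k+\eta),\qquad k\le n,$$
completed by zeros. After sorting, this list is dominated by $t$. Given the $b_k$, the matrices $S$ and $Z$ are exchangeable, so $\mathbb E[S\mid Y]=Y/2$. By (1),
$$N\Delta=\mathbb E\sum_i(\xi_i-\gamma_i/2)^2.\tag{6}$$
It suffices to bound the average of (6) over the $b_k$ from below.

Fix $k$ with $t_{2k}>0$, rescale so that $t_{2k}=3$, and write $b=b_k$. Let $(x_1,y_1)$, $(x_2,y_2)$ be the singular vectors of $S$ for $b$ and $b+\eta$. Let $(x_j',y_j')$ be those of $Z$. Let $E$ have the eight columns $(x_j,\pm y_j)/\sqrt2$ and $(x_j',\pm y_j')/\sqrt2$. Then
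$$H=H^\circ+H_k,\qquad H_k=E\mathbf aE^T,$$
where $\mathbf a$ is diagonal with entries $\pm b$, $\pm(b+\eta)$. The matrix $H^\circ$ has rank at most $8n$, and $b$ is independent of $(H^\circ,E)$. Below, $\epsilon$ is a small constant, $N$ is large in terms of $\epsilon$, and implicit constants do not depend on $\epsilon$.

*The isolated group.* Consider the event that $x_1^Tx_2'\in[\eta,(1+\epsilon)\eta]$, while the other seven products $x_j^Tx_l'$, $y_j^Ty_l'$ have modulus at most $\epsilon\eta$. The variables $\sqrt N\,x_j^Tx_l'$ and $\sqrt M\,y_j^Ty_l'$ converge jointly to independent standard Gaussians, and $M\ge N$. So the event has probability at least some $p_\epsilon>0$.

On this event, $e=(x_2,y_2)/\sqrt2$ and $\lambda_0=b+\eta$ satisfy
$$(H_k-\lambda_0)e=O(\epsilon\eta).\tag{7}$$
Put $\Gamma=E^TE=I+O(\eta)$. The nonzero eigenvalues of $H_k$ are those of
$$\Gamma^{1/2}\mathbf a\Gamma^{1/2}=\tfrac12(\Gamma\mathbf a+\mathbf a\Gamma)+O(\eta^2).$$
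The entries linking the $+$ and $-$ columns are $O(\eta^2)$, and the $-$ block is close to $-bI$. In the order $1,2,1',2'$, the $+$ block is
$$bI+\eta\begin{bmatrix}0&0&0&b/2\\0&1&0&0\\0&0&0&0\\b/2&0&0&1\end{bmatrix}+O(\epsilon\eta).$$
The displayed matrix has eigenvalues $0$, $1$ and $(1\pm\sqrt{1+b^2})/2$. Since $b\ge1$, exactly one eigenvalue of $H_k$ lies within $\eta/10$ of $\lambda_0$.

*The other groups.* Let $P^\circ$ project onto the range of $H^\circ$, and let $\mu=\|P^\circ E\|_F^2$. Given the other groups, each singular vector of group $k$ is uniform in a subspace of dimension at least $N/2$. Hence $\mathbb E\mu=O(\delta\eta)$.

Apply Lemma 2 to the nonzero eigenvalues of $H^\circ$. With probability $1-O(\delta/\epsilon)$, the point $b$ is not exceptional and $\mu\le\epsilon\eta$. Then $\tilde G(\lambda):=(\lambda-H^\circ)^{-1}-\lambda^{-1}I=G_o(\lambda)-P^\circ/\lambda$ satisfies
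$$\|\tilde G(\lambda)E\|=O(\epsilon),\qquad\|E^T\tilde G(\lambda)E\|=O(\epsilon\eta)\qquad(|\lambda-b|\le\eta/\epsilon).\tag{8}$$
Choose $\delta$ so that (8), the event above and the event $\mathcal E$ of Lemma 1 hold together with probability at least $p_\epsilon/2$.

*A singular vector that is almost pure signal.* Put $\psi_0=e+\lambda_0\tilde G(\lambda_0)e$. By (7) and (8), $\|\psi_0\|=1+O(\epsilon)$ and
$$(\lambda_0-H)\psi_0=(\lambda_0-H_k)e-\lambda_0H_k\tilde G(\lambda_0)e=O(\epsilon\eta).$$
Thus some $\gamma_i$ equals $\lambda_0+O(\epsilon\eta)$.

Let $\psi=w_i^+$ and $\phi=H_k\psi/\gamma_i$. The eigenvector equation reads $\psi=\phi+\gamma_i\tilde G(\gamma_i)\phi$. By (8), $\psi-\phi=O(\epsilon)$. Applying $H_k$ to the equation gives $(H_k-\gamma_i)\phi=O(\epsilon\eta)$. So $e$ and $\phi$ are both within $O(\epsilon)$ of the single eigenline of $H_k$ near $\lambda_0$, and $\psi=\pm e+O(\epsilon)$.

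Since $2n\le r$, Lemma 1 gives $\|A\psi\|\le2\|H\psi\|=O(1)$. Together with $Ae=\lambda_0e$, this yields $\xi_i=\psi^TA\psi=\lambda_0+O(\epsilon)$. Hence $\xi_i-\gamma_i/2\ge1/4$ for small $\epsilon$. In the original scale this lower bound is $t_{2k}/12$.

The vectors $e$ of different groups are orthogonal, so different groups give different indices $i$. The average of (6) is therefore at least
$$\frac{p_\epsilon}{288}\sum_{k\le n}t_{2k}^2\ \ge\ \frac{p_\epsilon}{864}\sum_{i\le2n}t_i^2\ \ge\ \frac{p_\epsilon}{864}\cdot\frac{2n}r\sum_{i\le r}t_i^2 .$$
The first inequality uses $t_1=t_2$, and both use that $t$ is nonincreasing. $\square$

### C. Proof of Theorem 2

Let
$$S=S_0+\sum_{k\le n}a_kx_ky_k^T,\qquad Z=Z_0+\sum_{k\le n}a_k'x_k'y_k'^T,$$
where all vectors are independent and uniform on their unit spheres. Given centers $b_k$, the amplitudes $a_k,a_k'$ are independent and uniform on $[b_k,b_k+L\eta]$, with $L$ a large constant. We average over independent centers uniform on $[20,30]$, and fix a good realization at the end.

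Exchanging the $k$-th terms of $S$ and $Z$ preserves both the joint law and $Y$. Performing these exchanges independently at random, we obtain from (1)
$$N\Delta\ge\frac14\,\mathbb E\sum_{k,i}d_{ik}^2,\qquad d_{ik}=u_i^T\big(a_kx_ky_k^T-a_k'x_k'y_k'^T\big)v_i.\tag{9}$$

Fix $k$ and drop it from the notation. Let $E$ have columns $(x,0),(0,y),(x',0),(0,y')$, and let $\mathbf a=\left[\begin{smallmatrix}0&a\\a&0\end{smallmatrix}\right]\oplus\left[\begin{smallmatrix}0&a'\\a'&0\end{smallmatrix}\right]$. Then $H=H^\circ+E\mathbf aE^T$. Split the resolvent of $H^\circ$ as $G^\circ=G_b+G_o$, where $G_o$ collects the at most $4n$ eigenvalues outside $[-2,2]$.

Let $g_1,g_2$ be the normalized traces of the diagonal blocks of $G_b$. They are Stieltjes transforms of measures on $[-2,2]$ of mass $1-O(\eta)$. Hence $(g_1g_2)^{-1/2}$ is increasing on $[10,40]$, has bounded derivative there, and its range covers $[20,31]$. Define $\lambda_0$ by
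$$a^2g_1(\lambda_0)g_2(\lambda_0)=1.$$
Given $(H^\circ,E)$, the variable $\lambda_0$ has bounded density. Also $\mathbb E\mu=O(\delta\eta)$. So Lemma 2 applies at $\lambda_0$ with probability $1-O(\delta/\epsilon)$.

Put $\mathbf g={\rm diag}(g_1,g_2,g_1,g_2)$, evaluated at $\lambda_0$. The matrix $E$ is independent of $(H^\circ,\lambda_0)$. Conditionally, $E^TG_b(\lambda_0)E$ has mean $\mathbf g$ and entries of variance $O(1/N)$. Thus, with probability at least $0.99-O(\delta/\epsilon)$, Lemma 2 applies and
$$E^TG^\circ(\lambda_0)E=\mathbf g+O(\eta).$$

The vector $\chi=(\sqrt{g_2},\sqrt{g_1},0,0)$ satisfies $\mathbf{ag}\chi=\chi$. For $\psi_0=G^\circ(\lambda_0)E\chi$, it follows that $(\lambda_0-H)\psi_0=O(\eta)$ and $\|\psi_0\|\ge\frac12\|E^T\psi_0\|\ge c_0$. Hence some $\gamma_i$ is within $C_1\eta$ of $\lambda_0$, where $C_1>1$ does not depend on $\epsilon$ or $L$. Take $\epsilon=1/C_1$. Since $G_b$ and its derivative are bounded, Lemma 2 gives
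$$E^TG^\circ(\gamma_i)E=\mathbf g+O(\eta),\qquad\|G^\circ(\gamma_i)E\|=O(1).$$

Let $p=E^Tw_i^+$. The equation $w_i^+=G^\circ(\gamma_i)E\mathbf ap$ implies $\|p\|\ge c_0$ and $p=\mathbf{ga}p+O(\eta)$. In particular,
$$p_1=ag_1p_2+O(\eta),\qquad(1-a'^2/a^2)\,p_j=O(\eta)\quad(j=3,4).$$
With probability $1/4$ we have $|a-a'|\ge L\eta/2$, and then $p_3,p_4=O(1/L)$. For large $L$, it follows that $d_{ik}=2(ap_1p_2-a'p_3p_4)\ge c_0$.

For small $\delta$, all these events hold together with probability at least $1/5$. Summing over $k$ in (9) gives $N\Delta\ge c_0\sqrt N$. $\square$

## Appendix A: Proof of Proposition 1

### A. The Vector Field

Let $L,L'$ range over the $N\times N$ matrices $e_ae_b^T-e_be_a^T$, $a<b$. For every complex $X$,
$$\sum_LLXL=X^T-({\rm Tr}X)I,\qquad\sum_L{\rm Tr}(LX)\,L=X^T-X.\tag{10}$$
Let $\partial_L$ be the derivative along $Z\mapsto e^{tL}Z$ at $t=0$. By invariance, $\mathbb E\,\partial_L\Phi=0$ for smooth $\Phi$. Define
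$$F=\frac{PG}{\sqrt s},\quad D=FP^T,\quad W=P(B-c)G,\quad Q=WP^T,\quad\Pi=FF^*,\quad\Omega=WF^*.$$
The matrix $D$ is symmetric. Since $GG^*=-\eta^{-1}{\rm Im}\,G$, the matrix $\Pi$ is real and positive semidefinite, with trace $1$. By the choice of $c$, the trace ${\rm Tr}\,Q=m-cg$ is real, and hence ${\rm Tr}\,\Omega=0$. From (4),
$$\|D\|_F\le\|F\|_F=1,\qquad\|W\|,\ \|Q\|,\ \|\Omega\|_F,\ \|F\|\|Q\|_F=O(\sqrt N).\tag{11}$$

We have $\partial_LH=[P^TLP,B]=[P^TLP,B-c]$. The second equality is algebraic, and $c$ is never differentiated. Therefore
$$\partial_LF=DLW-Q^TLF-\theta_LF,\qquad\theta_L=\partial_L\log\sqrt s={\rm Re\,Tr}\,L(\Omega D-\Pi Q^T).$$
By (10) and (11), $\Theta=\sum_L\theta_LL$ has $\|\Theta\|_F=O(\sqrt N)$. Similarly,
$$\Lambda:=\sum_L(\partial_LF)F^*L=Q^T+D\Omega^T-Q^T\Pi-\Pi\Theta,\qquad\|\Lambda-Q^T\|_1=O(\sqrt N).\tag{12}$$

The vector field is $V_L=F^*LF$. With $T_{LL'}=F^*L\,\partial_{L'}F$, we have $\partial_{L'}V_L=T_{LL'}-T_{LL'}^*$. Write $\langle X,X'\rangle={\rm Re\,Tr}X^*X'$. Integrate by parts twice, using $[\partial_L,\partial_{L'}]=-\partial_{[L,L']}$ and the total antisymmetry of the structure constants. This gives
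$$\mathbb E\Big\|\sum_L\partial_LV_L\Big\|_F^2=\mathbb E\sum_{L,L'}\langle\partial_{L'}V_L,\partial_LV_{L'}\rangle+\mathbb E\sum_{L,L'}\langle V_{[L,L']},\partial_{L'}V_L\rangle.\tag{13}$$

### B. The Right-Hand Side

The first sum in (13) equals
$$2\sum_{L,L'}\langle T_{LL'},T_{L'L}\rangle-2\,{\rm Re\,Tr}\,\Lambda^2.$$
By (12), ${\rm Tr}\,\Lambda^2={\rm Tr}\,Q^2+O(N)$. We claim that
$$\sum_{L,L'}\langle T_{LL'},T_{L'L}\rangle={\rm Re}\sum_{L,L'}{\rm Tr}\big[(\partial_{L'}F)^*L^T\Pi L'\partial_LF\big]=O(N).$$

Removing the term $-\theta_LF$ from both derivatives changes this sum by multiples of ${\rm Re\,Tr}(\Pi\Theta\Lambda)$ and ${\rm Tr}(\Pi\Theta^T\Pi\Theta)$. Both are $O(N)$. What remains is four sums of the form
$$\pm\sum_{L,L'}{\rm Tr}(X_1L'X_2L\Pi L'X_3L),\qquad X_1=U'U^*,$$
where $(U,X_2^*)$ and $(U',X_3)$ each equal $(W,D)$ or $(F,Q^T)$. By (11), $\|X_1\|\|X_2\|_F\|X_3\|_F=O(N)$ in all four cases. By (10), the sum without its sign equals
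$${\rm Tr}(X_1\Pi)\,{\rm Tr}(X_2^TX_3)-{\rm Tr}(X_1\Pi X_3^TX_2)-{\rm Tr}\big(X_1X_3(X_2^T\Pi-\Pi X_2)\big).$$
This is $O(N)$ because $\|\Pi\|_1=1$, which proves the claim.

For the second sum in (13), identity (10) gives $\sum_L[L,L']\Pi L=L'-L'\Pi-\Pi L'$. That sum therefore equals
$$-2\,{\rm Re\,Tr}\Big[\Lambda-\Lambda\Pi-\sum_L(\partial_LF)F^*\Pi L\Big],$$
where
$$\sum_L(\partial_LF)F^*\Pi L=D\Pi\Omega^T-{\rm Tr}(\Omega\Pi)D-Q^T\Pi^2+{\rm Tr}(\Pi^2)Q^T-\Pi^2\Theta.$$
Since $|{\rm Tr}D|\le\sqrt N$ and ${\rm Tr}\,\Pi^2\le1$, the second sum is at most $4|{\rm Tr}\,Q|+O(N)$.

In the basis $(u_i)$, we have $Q_{ii}=(\gamma_i\zeta_i-cz)R_i$, and $Q_{ij}=\gamma_j\zeta_{ij}R_j$ for $i\ne j$. Write $q=q(c)=\sum_iq_i$, so that $|Q_{ii}|^2\le q_i$. Then $|{\rm Tr}\,Q|\le\sqrt{Nq}$ and ${\rm Tr}\,Q^2=\sum_iQ_{ii}^2+h$. Altogether,
$$\mathbb E\Big\|\sum_L\partial_LV_L\Big\|_F^2\le\mathbb E\Big[-2\,{\rm Re}\sum_iQ_{ii}^2-2\,{\rm Re}\,h+4\sqrt{Nq}\Big]+CN.\tag{14}$$

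### C. The Left-Hand Side

By (10),
$$\sum_LT_{LL}=F^*\big[(D-{\rm Tr}D)W-(Q-{\rm Tr}\,Q)F-\Theta F\big].$$
The divergence $\sum_L\partial_LV_L$ is this matrix minus its adjoint. The term $({\rm Tr}\,Q)F^*F$ is Hermitian and cancels. The terms without a trace have Frobenius norm $O(\sqrt N)$. Since ${\rm Tr}D=g/\sqrt s$ and ${\rm Im}\,g=-\eta s$, the divergence equals, up to that error,
$$G^*\Big(\frac{{\rm Re}\,g}s\,[B,J]+\mathsf i\eta\,(B-2cJ)\Big)G.\tag{15}$$

The eigenvectors of $H$ are real. In that basis, dropping the real term $[B,J]$ can only decrease the modulus of each entry. On the pair $w_i^+,w_i^-$, the matrix $B-2cJ$ has diagonal entries $\pm\zeta_i-c$ and off-diagonal entries $-c$. Put $p_\pm=(\pm\zeta_i-c)/(z\mp\gamma_i)$. Then the squared Frobenius norm of (15) is at least $\sum_i\beta_i$, where
$$\beta_i=({\rm Im}\,p_+)^2+({\rm Im}\,p_-)^2+2\eta^2c^2|R_i|^2.$$

Direct computation gives
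$$Q_{ii}=\frac{p_++p_-}2,\qquad p_++\overline{p_-}=\frac{2(\gamma_i\zeta_i-cx-\mathsf i\eta\zeta_i)}{(z-\gamma_i)(\bar z+\gamma_i)}.$$
Consequently
$$\beta_i+2\,{\rm Re}\,Q_{ii}^2=\tfrac12|p_++\overline{p_-}|^2+2\eta^2c^2|R_i|^2=2q_i.\tag{16}$$
In particular $\beta_i\le4q_i$, and so $\|\sum_L\partial_LV_L\|_F^2\ge\sum_i\beta_i-C\sqrt{Nq}$. Combining this with (14) and (16),
$$\mathbb E[2q+2\,{\rm Re}\,h]\le C\,\mathbb E\sqrt{Nq}+CN\le\mathbb Eq+C'N.\qquad\square$$

## Appendix B: Proof of Proposition 2

We use the Poincaré inequality for Haar measure on $SO(d)$:
$${\rm Var}\,\Phi\le\frac1{d-1}\,\mathbb E\sum_L|\partial_L\Phi|^2.$$
Here $d-1$ is the smallest nonzero eigenvalue of $-\sum_L\partial_L^2$, attained by the defining representation.

Represent $Z$ by Haar matrices in $SO(N)$ and $SO(M)$, together with an independent fair sign multiplying $\tau_N$. An infinitesimal rotation changes $B$ by $[\tilde L,B]$, where $\tilde L$ is an elementary antisymmetric matrix in one diagonal block. Consider
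$$g={\rm Tr}\,JG,\qquad m-\bar cg={\rm Tr}\,J(B-\bar c)G.$$
Their derivatives are ${\rm Tr}(\tilde L[B,X])$, with $X=GJG$ and $X=GJ(I+(B-\bar c)G)$ respectively. In both cases, (4) and its transposes give $\|BX\|_F+\|XB\|_F\le C\sqrt{Ns}$. The squared derivatives therefore sum to at most $CNs$. So the variances conditional on the sign are, on average, $O(\mathbb Es)$.

Flipping the sign leaves $\mathcal E$ unchanged. It alters $G$ and $(B-\bar c)G$ by matrices of rank at most $4$ and norm $O(\sqrt N)$. This adds $O(N)=O(\mathbb Es)$ to each variance.

Now $\Psi=(c-\bar c)s=-\eta^{-1}{\rm Im}(m-\bar cg)$ has mean zero, and $s=-\eta^{-1}{\rm Im}\,g$. Hence
$$\mathbb E\Psi^2+{\rm Var}\,s\le CN\,\mathbb Es.$$
Finally, by (4),
$$(c-\bar c)^2s\;\mathbb Es\le\Psi^2+C|\Psi|\,|s-\mathbb Es|.$$
Take expectations, apply Cauchy–Schwarz, and divide by $\mathbb Es$. $\square$
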